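# UNIQUENESS IN THE STEIN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM: CO-NP-HARDNESS AND TWO SHARP CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study uniqueness of solutions of the semidefinite linear complementarity problem for the Stein transformation $S_A(X)=X-AXA^*$, on real symmetric and on complex hermitian matrices. We prove that deciding global unique solvability is co-NP-hard, even for Schur stable $A$. Deciding w-uniqueness is also co-NP-hard, even when $S_A$ is singular and has the $P_\#$-property. On the other hand, on hermitian matrices of order $n$, w-uniqueness is equivalent to monotonicity whenever at least $(n-1)/2$ eigenvalues of $A$ lie on the unit circle, and this number cannot be lowered. Finally, $1/\sqrt2$ is the largest bound on the numerical radius of $A$ that guarantees global unique solvability in every order.

**Keywords:** Semidefinite Linear Complementarity Problem, Stein Transformation, GUS-property, w-uniqueness, $P_\#$-property, Numerical Radius, co-NP-hardness.

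**MSC:** 90C33, 15A60, 68Q17.

## 1. INTRODUCTION

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Accordingly, let $V^n$ be the space $S^n$ of real symmetric matrices or the space $H^n$ of hermitian matrices of order $n$. We write $X\ge0$ ($X>0$) when $X\in V^n$ is positive semidefinite (definite). For a linear map $L$ on $V^n$ and $Q\in V^n$, the *semidefinite linear complementarity problem* $SDLCP(L,Q)$ asks for an $X$ with
$$X\ge0,\qquad Y=L(X)+Q\ge0,\qquad XY=0 .$$
Its solution set is written $SOL(L,Q)$. The map $L$ has the *GUS-property* (global unique solvability) if every $SOL(L,Q)$ is a singleton. The counterpart for singular maps is the *w-uniqueness property* [12], which requires that, for each $Q$, all solutions give the same $Y$.

The basic examples are the Lyapunov, multiplicative and Stein transformations of a matrix $A\in\mathbb F^{n\times n}$:
$$L_A(X)=AX+XA^*,\qquad M_A(X)=AXA^*,\qquad S_A(X)=X-AXA^* .$$
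For the first two, uniqueness on $S^n$ was characterized early. Gowda and Song [4] showed that $L_A$ has the GUS-property exactly when $A$ is positive stable and positive semidefinite. For $M_A$, the condition is that $A$ or $-A$ be positive definite (see [5]).

For $S_A$, Gowda and Parthasarathy [3] settled existence. All the problems $SDLCP(S_A,Q)$ are solvable if and only if $A$ is *Schur stable*, that is, its spectral radius $\rho(A)$ is less than one. For uniqueness, we know only of partial results. Gowda, Song and Ravindran [5] treated normal $A$. Song and Shin [11] characterized the monotonicity of $S_A$, which gives the GUS-property for Schur stable $A$. When $n=2$, the cone is a second-order cone, for which the GUS-property was characterized by Yang and Yuan [14].

Singular Stein transformations have been studied through sign reversal conditions. A map $L$ has the *w-P property* if $XL(X)=L(X)X\le0$ forces $L(X)=0$. It has the *$P_\#$-property* if the only such $X$ in the range of $L$ is zero. Tao [13] proved that $S_A$ has the w-P property exactly when $\rho(A)\le1$. Jeyaraman, Bisht and Sivakumar [8] showed that this is also equivalent to the $P_\#$-property, provided that $S_A$ has a group inverse. They further considered the direct sum of a Schur stable matrix with a scalar $d\in[-1,1]$, and proved a boundedness property of the resulting solution sets [8, Theorem 4.13]. These results do not decide w-uniqueness.

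Our starting point is to ask what such direct sums do to uniqueness. We find that a block on or near the unit circle turns a failure of monotonicity of the other block into a failure of uniqueness. How much it can do so is limited by its order.

When the block is large, this gives an exact criterion. Let $A=\operatorname{diag}(U,B)$, with $U$ unitary of order $k$ and $B$ Schur stable of order at most $k+1$. Then $S_A$ has the w-uniqueness property if and only if it is monotone (Theorem 3.2). On $H^n$, the equivalence holds for every $A$ with at least $(n-1)/2$ eigenvalues on the unit circle (Corollary 3.3). It can fail for each smaller number (Theorem 3.7).

When the block is smaller, its order acts as a cardinality constraint, and this leads to our main result. Deciding whether $S_A$ has the GUS-property is co-NP-hard, on $S^n$ and on $H^n$. So is deciding w-uniqueness for singular $S_A$ with the $P_\#$-property (Theorem 4.4). Hence, unless P = NP, no criterion that can be checked in polynomial time, as those for $L_A$ and $M_A$ can, exists for $S_A$.

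This should be compared with the classical linear complementarity problem. There, unique solvability is co-NP-complete for general matrices [2], but for Z-matrices it is equivalent to positive stability [1]. The Stein transformation is a model example of a Z-transformation [7], and so the tractability of the Z-class is lost on the semidefinite cone.

Since an exact test is hard, it is natural to look for sufficient conditions. We show that the best one in terms of the numerical radius alone is $\nu(A)\le1/\sqrt2$ (Theorem 4.6).

Section 2 contains notation and elementary facts. Section 3 deals with w-uniqueness and develops our two tools, Lemma 3.1 and Lemma 3.6. Section 4 contains the hardness theorem and the numerical radius bound.

## 2. PRELIMINARIES

For matrices of the same size, put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$ and $|X|=\langle X,X\rangle^{1/2}$. The operator norm is $\|X\|$. The word *unitary* means orthogonal when $\mathbb F=\mathbb R$. For both fields, the *numerical radius* is
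$$\nu(A)=\max\{|x^*Ax|: x\in\mathbb C^n,\ |x|=1\},$$
so that $\rho(A)\le\nu(A)\le\|A\|\le2\nu(A)$. A *compression* of $A$ is a matrix $E^*AE$, where $E$ has orthonormal columns in $\mathbb F^n$. We write $X=X_+-X_-$ for the decomposition of $X\in V^n$ into its positive and negative parts.

A map $L$ is *monotone* if $\langle X,L(X)\rangle\ge0$ for all $X$. It has the *$P_2$-property* [4] if
$$X_1\ge0,\quad X_2\ge0,\quad (X_1-X_2)L(X_1-X_2)(X_1+X_2)\le0\ \Longrightarrow\ X_1=X_2 .$$
All the properties of $S_A$ considered here are unchanged by a unitary similarity of $A$. We use the following known results.

**Theorem 2.1.** *(a) ([3, Theorem 11]; see also [7]) If $A$ is Schur stable, then $S_A$ is invertible and $SOL(S_A,Q)\neq\emptyset$ for every $Q$.*

*(b) ([8, Theorem 3.16]) If $\rho(A)\le1$ and the range and null space of $S_A$ are complementary, then $S_A$ has the $P_\#$-property.*

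By (a), the GUS and w-uniqueness properties of $S_A$ coincide for Schur stable $A$. It is convenient to have a name for differences of solutions.

**Definition 2.2.** *A pair $(H,G)$ in $V^n\times V^n$ is split if $H=X_1-X_2$ and $G=Y_1-Y_2$, where $X_i\ge0$, $Y_i\ge0$ and $X_iY_i=0$ for $i=1,2$.*

The pair $(H,L(H))$ is split exactly when $H$ is the difference of two solutions of one problem $SDLCP(L,Q)$; take $Q=Y_1-L(X_1)$. For a split pair,
$$HG=-(X_1+X_2)(Y_1+Y_2). \tag{1}$$
Hence all eigenvalues of $HG$ are real and nonpositive, and $HG=0$ if $\langle H,G\rangle\ge0$. It also follows from (1) that a map with the $P_2$-property admits at most one solution for each $Q$.

Direct sums of split pairs are split. If $(H,G)$ is split and $C$ is invertible, then
$$(CHC^*,\ (C^*)^{-1}GC^{-1})\ \text{ is split}. \tag{2}$$
This is the familiar invariance under cone automorphisms [5, 6].

**Lemma 2.3.** *For $A\in\mathbb F^{n\times n}$, the following are equivalent:*

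*(i) $S_A$ has the w-uniqueness property.*

*(ii) $SOL(S_A,Q)$ is convex for every $Q$.*

*(iii) $\langle H,S_A(H)\rangle\ge0$ whenever $(H,S_A(H))$ is split.*

*In particular, a monotone $S_A$ has the w-uniqueness property.*

*Proof.* (i) ⇒ (ii): Once $Y$ is fixed, the conditions on $X$ are convex.

(ii) ⇒ (iii): The midpoint of $X_1$ and $X_2$ is a solution, so the right side of (1) vanishes.

(iii) ⇒ (i): Let $(H,G)$ be split, with $G=S_A(H)$ and $H\ne0$. Then $HG=0$. Choose an orthonormal basis in which $H=\operatorname{diag}(H_1,0)$ with $H_1$ invertible. The first block row of $G$ vanishes, so $H_1=A_{11}H_1A_{11}^*$ and $A_{11}H_1A_{21}^*=0$. Thus $A_{11}$ is invertible and $A_{21}=0$, which gives $G=0$. □

**Lemma 2.4.** *Let $A'$ be a compression of $A$. Suppose that $(H',S_{A'}(H'))$ is split and that $S_{A'}(H')$ is invertible. Then $S_A$ does not have the w-uniqueness property.*

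*Proof.* We may assume that $A'$ is a leading principal submatrix of $A$. Put $H=\operatorname{diag}(H',0)$ and $G=S_A(H)$. The leading block of $G$ is $G'=S_{A'}(H')$. Block elimination gives a matrix $C=\left(\begin{smallmatrix}I&*\\0&I\end{smallmatrix}\right)$ with $C^*GC=\operatorname{diag}(G',G'')$. The pair $(0,G'')$ is split, and hence so is $(H,C^*GC)$. Since $CHC^*=H$, the pair $(H,G)$ is split by (2). Finally, $G\neq0$. □

The last preliminary result is a standard Perron–Frobenius argument.

**Lemma 2.5.** *(a) If $\Psi$ is self-adjoint on $V^n$ and preserves positive semidefiniteness, then its largest eigenvalue has a positive semidefinite eigenvector.*

*(b) $S_A$ is monotone if and only if $\bar A\otimes A+(\bar A\otimes A)^*\le2I$.*

*Proof.* (a) Replacing $X$ by $X_++X_-$ preserves $|X|$ and increases $\langle X,\Psi(X)\rangle$ by $4\langle X_+,\Psi(X_-)\rangle\ge0$.

(b) Put $\Psi_A(X)=\frac12(AXA^*+A^*XA)$. Then $\langle X,S_A(X)\rangle=|X|^2-\langle X,\Psi_A(X)\rangle$. On $\mathbb C^{n\times n}=H^n+iH^n$, the matrix of $2\Psi_A$ is $\bar A\otimes A+(\bar A\otimes A)^*$. This proves the claim on $H^n$. For real $A$, the real part of the eigenvector in (a) is a nonzero eigenvector in $S^n$. So $\Psi_A$ has the same largest eigenvalue on $S^n$ and on $H^n$. □

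## 3. w-UNIQUENESS PROPERTY

The main result of this section is Theorem 3.2, and Theorem 3.7 shows that it is sharp. We begin with a lemma that produces two solutions. Its quantitative form will be needed in Section 4.

**Lemma 3.1.** *There is an absolute constant $c_0$ for which the following holds. Let $U\in\mathbb F^{k\times k}$ be unitary, $B\in\mathbb F^{m\times m}$ and $0<D\in V^m$. Let $F\in\mathbb F^{m\times k}$ have rank $k$ and satisfy $\|F\|<1$. Put*
$$\Gamma=D^{1/2}S_B(D)D^{1/2},\qquad T=FF^*.$$
*Assume that*

*(a) the map $\Lambda(Z)=Z-BZU^*$ is invertible on $\mathbb F^{m\times k}$;*

*(b) the solution $R$ of $R-TRT=-\Gamma$ is positive definite.*

*Let $\kappa\ge2$ be an upper bound for $m$, $\|B\|$, $\|D\|$, $\|D^{-1}\|$, $\|R^{-1}\|$, $\|(F^*F)^{-1}\|$, $(1-\|F\|)^{-1}$ and $\|\Lambda^{-1}\|$. If $1-\kappa^{-c_0}\le d\le1$ and $A=\operatorname{diag}(dU,B)$, then there is a split pair $(H,S_A(H))$ with $S_A(H)$ invertible.*

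*Proof.* All exponents written $O(1)$ below are absolute.

*Step 1: a family of split pairs.* The matrix $J=\operatorname{diag}(-I_k,I_m)$ equals $X_1-X_2$, where
$$X_1=\begin{pmatrix}F^*\\ I\end{pmatrix}(I-FF^*)^{-1}\begin{pmatrix}F&I\end{pmatrix},\qquad X_2=\begin{pmatrix}I\\ F\end{pmatrix}(I-F^*F)^{-1}\begin{pmatrix}I&F^*\end{pmatrix}.$$
For $0<R_1\in V^k$ and $0<R_2\in V^m$, put
$$Y_1=\begin{pmatrix}I\\ -F\end{pmatrix}R_1\begin{pmatrix}I&-F^*\end{pmatrix},\qquad Y_2=\begin{pmatrix}-F^*\\ I\end{pmatrix}R_2\begin{pmatrix}-F&I\end{pmatrix}.$$
Then $X_iY_i=0$, so $(J,G)$ is split for $G=Y_1-Y_2$. As $\|F\|<1$, the matrix $G$ is congruent to $\operatorname{diag}(R_1,-R_2)$ and is invertible. Its blocks are
$$G_{11}=R_1-F^*R_2F,\qquad G_{22}=FR_1F^*-R_2,\qquad G_{21}=R_2F-FR_1 .$$
The first two equations are equivalent to
$$R_2-TR_2T=FG_{11}F^*-G_{22},\qquad R_1=G_{11}+F^*R_2F .$$
They determine $(R_1,R_2)$ from $(G_{11},G_{22})$ by a linear map of norm at most $\kappa^{O(1)}$. The third equation then reads $G_{21}=\Theta(G_{11},G_{22})$, where $\Theta$ is linear and $\|\Theta\|\le\kappa^{O(1)}$.

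At $(G_{11},G_{22})=(0,\Gamma)$ we obtain $R_2=R\ge\kappa^{-1}I$ and $R_1=F^*RF\ge\kappa^{-2}I$. Hence there is an absolute $c_1$ such that $(J,G)$ is split and $G$ is invertible for every $G\in V^{k+m}$ with
$$|G_{11}|+|G_{22}-\Gamma|\le\kappa^{-c_1},\qquad G_{21}=\Theta(G_{11},G_{22}). \tag{3}$$

*Step 2: fitting such a pair to $S_A$.* Put $Z_0=-\Lambda^{-1}(D^{-1/2}\Theta(0,\Gamma))$. For $s\ge1$ and $|Z-Z_0|\le1$, define
$$C=\begin{pmatrix}sI&0\\ s^{-2}Z&D^{1/2}\end{pmatrix},\qquad H=CJC^*=\begin{pmatrix}-s^2I&-s^{-1}Z^*\\ -s^{-1}Z&D-s^{-4}ZZ^*\end{pmatrix}.$$
The $(1,1)$, $(2,1)$ and $(2,2)$ blocks of $S_A(H)$ are
$$-s^2(1-d^2)I,\qquad -s^{-1}(Z-dBZU^*),\qquad S_B(D)-s^{-4}S_B(ZZ^*).$$
Suppose that $0\le1-d\le s^{-6}$, and put $G=C^*S_A(H)C$. Multiplying out, we get
$$|G_{11}|+|G_{22}-\Gamma|+|G_{21}+D^{1/2}\Lambda(Z)|\le\kappa^{O(1)}s^{-2}.$$
So the equation in (3) takes the form $Z=Z_0+e(Z)$, where $e$ is continuous and $|e(Z)|\le\kappa^{O(1)}s^{-2}$ on the ball $|Z-Z_0|\le1$.

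Take $s=\kappa^{c_2}$ with a large absolute $c_2$. Then the inequality in (3) holds on the whole ball, and Brouwer's theorem gives a solution of the equation. For this $Z$, the pair $(J,G)$ is split and $G$ is invertible. By (2), the pair $(H,S_A(H))$ is as required, with $c_0=6c_2$. □

We can now prove the exact criterion.

**Theorem 3.2.** *Let $A=\operatorname{diag}(U,B)$, where $U\in\mathbb F^{k\times k}$ is unitary, $B\in\mathbb F^{m\times m}$ is Schur stable and $k\ge m-1$. The following are equivalent:*

*(i) $S_A$ has the w-uniqueness property.*

*(ii) $S_A$ is monotone.*

*(iii) $\bar A\otimes A+(\bar A\otimes A)^*\le2I$.*

*Proof.* In view of Lemmas 2.3 and 2.5, only (i) ⇒ (ii) needs proof. Suppose that $S_A$ is not monotone. Then $\Psi_A(X)=\lambda X$ for some $\lambda>1$ and $0\ne X\ge0$. The trace of the leading block gives $\operatorname{tr}X_{11}=\lambda\operatorname{tr}X_{11}$. Hence $X=\operatorname{diag}(0,D)$ with $\langle D,S_B(D)\rangle<0$. After a small perturbation we may assume that $D>0$. Since $B$ is Schur stable, $m\ge2$.

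The matrix $U$ is unitarily similar to a direct sum of blocks of order at most two. By Lemma 2.4, it therefore suffices to verify the hypotheses of Lemma 3.1, with $d=1$, when $k\in\{m-1,m\}$. Hypothesis (a) holds because $\rho(B)<1$.

We have $\operatorname{tr}\Gamma=\langle D,S_B(D)\rangle<0$. Choose an orthonormal basis in which all diagonal entries of $\Gamma$ are equal, and hence negative. In this basis let $T=\operatorname{diag}(t_1,\dots,t_m)$, where $t_i=1-\eta^i$ for $i\le k$, with $0<\eta<1$, and $t_m=0$ if $k=m-1$. Let $F$ consist of the first $k$ columns of $T^{1/2}$. Then $R_{ij}=-\Gamma_{ij}/(1-t_it_j)$. So $R_{ii}>0$, and for $i\ne j$,
$$\frac{|R_{ij}|}{\sqrt{R_{ii}R_{jj}}}=\frac{|\Gamma_{ij}|}{|\Gamma_{11}|}\cdot\frac{\sqrt{(1-t_i^2)(1-t_j^2)}}{1-t_it_j}\longrightarrow0\qquad(\eta\downarrow0).$$
Thus (b) holds for small $\eta$, and (i) fails. □

On hermitian matrices, the block form need not be assumed.

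**Corollary 3.3.** *Let $A\in\mathbb C^{n\times n}$, and let $S_A$ act on $H^n$.*

*(a) If $S_A$ has the w-uniqueness property, then $\nu(A)\le1$.*

*(b) Suppose that at least $(n-1)/2$ eigenvalues of $A$, counted with multiplicity, lie on the unit circle. Then $S_A$ has the w-uniqueness property if and only if it is monotone.*

*Proof.* (a) If $a=x^*Ax$ with $|x|=1$ and $|a|>1$, then the scalar pair $(1,1-|a|^2)$ is split. Lemma 2.4 applies.

(b) Assume w-uniqueness, and let $Ax=\lambda x$ with $|\lambda|=1$. By (a), the matrix $2I-\bar\lambda A-\lambda A^*$ is positive semidefinite. Its quadratic form vanishes at $x$, so $A^*x=\bar\lambda x$. By induction, $A$ is unitarily similar to a matrix of the form in Theorem 3.2, and so $S_A$ is monotone. The converse is in Lemma 2.3. □

**Example 3.4.** Let $N_r=\left(\begin{smallmatrix}0&0\\ r&0\end{smallmatrix}\right)$ with $r\ge0$, and let $A=\operatorname{diag}(1,N_r)$. By Theorem 2.1(b), $S_A$ has the $P_\#$-property for every $r$. By Theorem 3.2, it has the w-uniqueness property exactly when $r\le\sqrt2$.

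Our second tool proves uniqueness without monotonicity. For $H,G\in V^m$ and $t>0$, let $\sigma_t(H,G)$ be the signature (the number of positive eigenvalues minus the number of negative ones) of
$$\mathcal M_t(H,G)=\begin{pmatrix}H&tI\\ tI&G\end{pmatrix}.$$

**Definition 3.5.** *A matrix $B\in\mathbb F^{m\times m}$ is $k$-rigid if $\nu(B)<1$ and $H=0$ is the only element of $V^m$ with*
$$\langle H,S_B(H)\rangle\le0\quad\text{and}\quad|\sigma_t(H,S_B(H))|\le2k\ \text{ for all }t>0. \tag{4}$$

Condition (4) is unchanged when $H$ is multiplied by a nonzero real number.

**Lemma 3.6.** *Let $B$ be $k$-rigid, $0\le d\le1$ and $A=\operatorname{diag}(dI_k,B)$. Then $S_A$ has the w-uniqueness property. If $d<1$, then $S_A$ has the GUS and $P_2$-properties.*

*Proof.* Let $X=\left(\begin{smallmatrix}H_0&Z^*\\ Z&H\end{smallmatrix}\right)$ and $Y=S_A(X)$, and suppose that all eigenvalues of $XY$ are real and nonpositive. We claim that $Y=0$. First,
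$$0\ge\langle X,Y\rangle=(1-d^2)|H_0|^2+2\langle Z,Z-dBZ\rangle+\langle H,S_B(H)\rangle , \tag{5}$$
and the middle term is at least $2(1-\nu(B))|Z|^2$. Hence $\langle H,S_B(H)\rangle\le0$.

Next, $\det\mathcal M_t(X,Y)=\det(XY-t^2I)\neq0$ for all $t>0$. So $\sigma_t(X,Y)$ is independent of $t$, and letting $t\to\infty$ shows that it is zero. The matrix $\mathcal M_t(H,S_B(H))$ is obtained from $\mathcal M_t(X,Y)$ by deleting $2k$ rows and the same columns. By interlacing, the numbers of positive and of negative eigenvalues each drop by an amount between $0$ and $2k$. Thus (4) holds, and $H=0$. Now (5) gives $Z=0$ and $(1-d^2)H_0=0$, which proves the claim.

By (1), w-uniqueness follows. Let $d<1$. Then $A$ is Schur stable, and Theorem 2.1(a) gives the GUS-property.

Finally, let $X_1,X_2\ge0$, $X=X_1-X_2$ and $E=X_1+X_2$, and suppose that $N=XS_A(X)E\le0$. The range of $XS_A(X)$ lies in that of $E$. On the latter, $XS_A(X)$ agrees with $NE^\dagger$, where $E^\dagger\ge0$ is the Moore–Penrose inverse. So the eigenvalues of $XS_A(X)$ are real and nonpositive. The claim gives $S_A(X)=0$, and hence $X=0$. □

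As a first application, we show that the bounds in Theorem 3.2 and Corollary 3.3(b) cannot be improved.

**Theorem 3.7.** *Let $0\le k\le m-2$. There is a real nilpotent matrix $B$ of order $m$ such that, for $A=\operatorname{diag}(I_k,B)$, the map $S_A$ has the w-uniqueness property but is not monotone, both on $S^{k+m}$ and on $H^{k+m}$.*

*Proof.* Put $f_j=j$ for $0\le j<m$, and $f_m=0$. Define positive numbers $d_j$ and $b_j$ by
$$d_j^2=\tfrac12(f_{j-1}+f_j)\quad(1\le j\le m),\qquad b_j^2d_jd_{j+1}=f_j\quad(1\le j<m).$$
Let $B_0=\sum_jb_je_{j+1}e_j^T$ and $D=\operatorname{diag}(d_1,\dots,d_m)$. Then $\Psi_{B_0}(D)=D$ and
$$DS_{B_0}(D)=\tfrac12\operatorname{diag}(1,\dots,1,-(m-1)).$$
Hence $\mathcal M_{1/2}(D,S_{B_0}(D))$ is invertible, with signature $2(m-1)>2k$.

On $\mathbb C^{m\times m}$, the map $\Psi_{B_0}$ preserves the space of matrices supported on any one diagonal. On a diagonal at distance $\ell$ from the main one, it acts as the symmetric tridiagonal matrix $T_\ell$ with zero diagonal and off-diagonal entries $b_jb_{j+\ell}/2$. The matrix $T_0$ is irreducible and fixes a positive vector. So $1$ is its Perron root, and it is simple.

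For $\ell\ge1$, we have $2b_jb_{j+\ell}\le b_j^2+b_{j+\ell}^2$. Thus $T_\ell$ is bounded entrywise by the average of two proper principal submatrices of $T_0$, and $\|T_\ell\|<1$. Consequently $\langle H,S_{B_0}(H)\rangle\ge0$ on $H^m$, with equality only for multiples of $D$. Taking $H$ of rank one gives $\nu(B_0)<1$.

Let $B=sB_0$ with $s>1$. Then $\langle D,S_B(D)\rangle<0$, so $S_A$ is not monotone. If $B$ failed to be $k$-rigid along a sequence $s\downarrow1$, there would be solutions $H_s$ of (4) with $|H_s|=|D|$. A subsequence would converge to $D$ or $-D$, which contradicts the signature bound at $t=1/2$. So $B$ is $k$-rigid for $s$ near $1$, and Lemma 3.6 applies. □

## 4. GUS-PROPERTY

In this section we prove the hardness theorem (Theorem 4.4) and then the numerical radius bound (Theorem 4.6).

We reduce from the NP-complete problem of deciding whether a graph $\mathcal G$ on $\{1,\dots,m\}$ has a clique of size $k$, where $2\le k\le m$ [9]. Detecting cliques by maximizing a quadratic form over vectors with $k$ nonzero entries is a known device (see [10]). Here, the signature condition in (4) takes the place of sparsity.

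By adding isolated vertices, we may assume that $m$ exceeds any fixed constant. All constants in $O(\cdot)$ are absolute. Put
$$\alpha=m^{-7},\qquad\gamma=2\alpha-\alpha^2,\qquad\theta=k-m^{-9},\qquad\delta=m^{-16},\qquad\varepsilon=m^{-30}.$$
For $i\ne j$, let $a_{ij}=1$ if $ij$ is an edge, and $a_{ij}=1-\alpha$ otherwise. Let $W$ have diagonal entries $1$ and off-diagonal entries $a_{ij}^2$. If $W_0$ is the adjacency matrix of the complement of $\mathcal G$, then
$$z^TWz=\Big(\sum_iz_i\Big)^2-\gamma\,z^TW_0z\qquad(z\in\mathbb R^m). \tag{6}$$
Let $K=\operatorname{diag}(1,2,\dots,m)$, and define $C\in S^m$ by
$$C_{ij}=-2\delta|i-j|a_{ij}\quad(i\ne j),\qquad C_{ii}=2\delta^2\Big(\theta-1+\sum_{j\ne i}a_{ij}^2\Big).$$
Finally, put $P_0=I-\varepsilon^2(K^2/2+C/4)$ and
$$P_1=\frac{7P_0-\varepsilon K}5,\qquad P_2=\frac{P_0+7\varepsilon K}5,\qquad B=\begin{pmatrix}0&P_2\\ P_1&0\end{pmatrix}. \tag{7}$$
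We have $\|C\|=O(\delta m^2)$. In operator norm, $P_1=\frac75I+O(\varepsilon m)$ and $P_2=\frac15I+O(\varepsilon m)$. In particular,
$$P_1>0,\qquad P_2>0,\qquad\|P_1\|\|P_2\|\le\tfrac12,\qquad\nu(B)\le\tfrac12(\|P_1\|+\|P_2\|)\le\tfrac9{10}. \tag{8}$$

For $Z\in V^m$, define
$$\Phi(Z)=P_1ZP_1+P_2ZP_2=2P_0ZP_0+2\varepsilon^2KZK,\qquad\varphi(Z)=2|Z|^2-\langle Z,\Phi(Z)\rangle .$$
Expanding $P_0$ gives
$$\varepsilon^{-2}\varphi(Z)=|KZ-ZK|^2+\operatorname{tr}(CZ^2)+O(\varepsilon^2m^4|Z|^2).$$
Write $Z=\operatorname{diag}(z)+Z^\circ$, where $Z^\circ$ has zero diagonal. Then
$$\operatorname{tr}(CZ^2)=\sum_{i\ne j}C_{ij}(z_i+z_j)\operatorname{Re}Z_{ij}+\sum_iC_{ii}z_i^2+\operatorname{tr}\big(C(Z^\circ)^2\big).$$
Completing squares, we obtain
$$\begin{aligned}\varepsilon^{-2}\varphi(Z)={}&\sum_{i\ne j}\big|\,|i-j|Z_{ij}-\delta a_{ij}(z_i+z_j)\big|^2+2\delta^2\big(\theta|z|^2-z^TWz\big)\\&+O\big(\delta m^2|Z^\circ|^2+\varepsilon^2m^4|Z|^2\big).\end{aligned}\tag{9}$$

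**Lemma 4.1.** *If $|Z|=1$ and $\varphi(Z)\le0$, then*
$$|Z^\circ|^2=O(m\delta^2),\qquad|\varphi(Z)|=O(\varepsilon^2),\qquad z^TWz\ge k-2m^{-9},\qquad(\operatorname{tr}Z)^2\ge k-3m^{-6}.$$

*Proof.* The sum in (9) is at least $\frac12|Z^\circ|^2-4m\delta^2$, and $z^TWz\le m$. Hence
$$0\ge\varepsilon^{-2}\varphi(Z)\ge\tfrac14|Z^\circ|^2-O(m\delta^2),$$
which gives the first two estimates. The error term in (9) is therefore $O(\delta^2m^{-13})$, and so $z^TWz\ge\theta|z|^2-O(m^{-13})$. Since $|z|^2=1-|Z^\circ|^2$, the third estimate follows. The fourth follows from (6), because $\gamma\|W_0\|\le2m^{-6}$. □

The next two lemmas treat the two possible answers to the clique problem.

**Lemma 4.2.** *If $\mathcal G$ has no clique of size $k$, then the matrix $B$ in (7) is $k$-rigid, over either field.*

*Proof.* Suppose that $H\ne0$ satisfies (4).

*Step 1: the shape of $H$.* Write $H=\left(\begin{smallmatrix}Z+Z'&E\\ E^*&Z-Z'\end{smallmatrix}\right)$. A direct calculation and (8) give
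$$\begin{aligned}0\ge\langle H,S_B(H)\rangle&=\varphi(Z)+2|Z'|^2+\langle Z',\Phi(Z')\rangle+2|E|^2-2\langle E,P_2E^*P_1\rangle\\&\ge\varphi(Z)+|Z'|^2+|E|^2 .\end{aligned}$$
So $Z\ne0$, and we may assume that $|Z|=1$ and $s:=\operatorname{tr}Z\ge0$. Lemma 4.1 applies to $Z$, and it shows that $|Z'|+|E|=O(\varepsilon)$. With $\beta=24/25$, we thus have, in operator norm,
$$H=\operatorname{diag}(Z,Z)+O(m^{-29}),\qquad S_B(H)=\operatorname{diag}(\beta Z,-\beta Z)+O(m^{-29}). \tag{10}$$

*Step 2: a bound for the trace.* Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $Z$, and put $\mu_i=\sqrt\beta\,|\lambda_i|<1$. Call $t\in(0,1)$ *good* if its distance from $\{0,\mu_1,\dots,\mu_m\}$ is at least $m^{-12}$.

Without the error terms in (10), the matrix $\mathcal M_t(H,S_B(H))$ is unitarily similar to the direct sum of the blocks
$$\begin{pmatrix}\lambda_i&t\\ t&\beta\lambda_i\end{pmatrix},\qquad\begin{pmatrix}\lambda_i&t\\ t&-\beta\lambda_i\end{pmatrix}\qquad(1\le i\le m).$$
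These have norm at most $2$ and determinants $\mu_i^2-t^2$ and $-\mu_i^2-t^2$. For good $t$, their eigenvalues therefore have modulus at least $m^{-24}/2$, and the error terms do not affect the signature. Hence, for good $t$,
$$\sigma_t(H,S_B(H))=2g(t),\qquad\text{where }\ g(t)=\sum_{i:\,\mu_i>t}\operatorname{sgn}\lambda_i .$$
By (4), $g(t)\le\min\{k,\#\{i:\mu_i>t\}\}$ for good $t$. The remaining $t$ form a set of measure $O(m^{-11})$, on which $g\le m$. Integrating over $(0,1)$ and dividing by $\sqrt\beta$, we get
$$s\le\|Z\|_{(k)}+O(m^{-10}),$$
where $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. This is a norm, and $\|Z^\circ\|_{(k)}\le\sqrt m\,|Z^\circ|=O(m^{-15})$. So, if $\mathcal I$ indexes $k$ largest values of $|z_i|$, then
$$s\le\sum_{i\in\mathcal I}|z_i|+O(m^{-10})\le\sqrt k+O(m^{-10}). \tag{11}$$

*Step 3: rounding.* Let $u$ be the indicator vector of $\mathcal I$ divided by $\sqrt k$, and let $v_i=|z_i|$. Lemma 4.1 gives $s\ge\sqrt k-3m^{-6}$. By (11), $u^Tv\ge1-O(m^{-6})$. Since $|v|\le1$, it follows that $|v-u|=O(m^{-3})$. Consequently
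$$\sum_i(v_i-z_i)\le\sqrt k+O(m^{-5/2})-s=O(m^{-5/2}).$$
The terms of this sum are nonnegative, so $|z-u|=O(m^{-5/2})$.

As $\mathcal I$ is not a clique, $u^TW_0u\ge2/k$. Thus $z^TW_0z\ge2/k-O(m^{-3/2})\ge1/m$. Now (6) and (11) give
$$z^TWz\le k+O(m^{-19/2})-m^{-8},$$
which contradicts Lemma 4.1. □

**Lemma 4.3.** *There is an absolute positive integer $c$ with the following property. If $\mathcal G$ has a clique of size $k$, $1-m^{-c}\le d\le1$ and $A=\operatorname{diag}(dI_k,B)$, then $S_A$ does not have the w-uniqueness property, over either field.*

*Proof.* Real symmetric solutions are also hermitian solutions, so we may take $\mathbb F=\mathbb R$.

*Step 1: a test matrix of rank $k$.* Let $z$ be the indicator vector of a clique $\mathcal I$ of size $k$. Let $Z_1$ have diagonal $z$ and off-diagonal entries $\delta a_{ij}(z_i+z_j)/|i-j|$. Then $|Z_1^\circ|=O(\delta m)$. With respect to $\mathcal I$ and its complement,
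$$Z_1=\begin{pmatrix}E_1&E_2^T\\ E_2&0\end{pmatrix},\qquad E_1=I+O(\delta m).$$
Replace the zero block by $E_2E_1^{-1}E_2^T$. This gives a matrix $Z_2\ge0$ of rank $k$ with $|Z_2-Z_1|=O(\delta^2m^2)$.

We evaluate (9) at $Z_2$. The sum of squares vanishes at $Z_1$, so it is $O(\delta^4m^6)$ at $Z_2$. Since $z^TWz=k^2$, the second term is $-2\delta^2km^{-9}+O(\delta^4m^4)$. The error term is $O(\delta^2m^{-12})$. Therefore
$$\varphi(Z_2)\le-\tau|Z_2|^2,\qquad\text{where }\ \tau=\varepsilon^2\delta^2m^{-9}=m^{-101}.$$

*Step 2: a well conditioned eigenvector.* Let $P_1',P_2'$ be the compressions of $P_1,P_2$ to the range $\mathcal R$ of $Z_2$. For $Z\in S^k$, put $\Phi'(Z)=P_1'ZP_1'+P_2'ZP_2'$. If $Z$ is regarded as a matrix supported on $\mathcal R$, then $\langle Z,\Phi'(Z)\rangle=\langle Z,\Phi(Z)\rangle$. By Step 1 and Lemma 2.5(a), there is $Z\ge0$ with
$$|Z|=1,\qquad\Phi'(Z)=(2+\tau')Z,\qquad\tau'\ge\tau .$$
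Lemma 4.1 applies to $Z$. So its $k$ eigenvalues satisfy
$$\sum_i(\lambda_i-k^{-1/2})^2=2-2k^{-1/2}\operatorname{tr}Z=O(m^{-6}),$$
and hence $Z\ge I/(2\sqrt k)$.

*Step 3: the hypotheses of Lemma 3.1.* The matrix $B'=\left(\begin{smallmatrix}0&P_2'\\ P_1'&0\end{smallmatrix}\right)$ is the compression of $B$ to $\mathcal R\oplus\mathcal R$. We apply Lemma 3.1 to $B'$, with $U=I_k$ and $D=\operatorname{diag}(Z,Z)$. Since $\nu(B')\le9/10$, hypothesis (a) holds and $\|\Lambda^{-1}\|\le10$.

The matrix $\Gamma=D^{1/2}S_{B'}(D)D^{1/2}$ has the form $\operatorname{diag}(\Gamma_1,\Gamma_2)$, where
$$\|\Gamma_i\|\le3,\qquad\Gamma_1+\Gamma_2=Z^{1/2}\big(2Z-\Phi'(Z)\big)Z^{1/2}=-\tau'Z^2 .$$
After the orthogonal change of basis $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\ I&-I\end{smallmatrix}\right)$, we have
$$-\Gamma=\begin{pmatrix}\Delta&\Delta'\\ \Delta'&\Delta\end{pmatrix},\qquad\Delta\ge\omega I,\qquad\|\Delta'\|\le3,\qquad\omega=\frac{\tau}{8k}.$$
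In this basis take $F=\left(\begin{smallmatrix}fI\\ 0\end{smallmatrix}\right)$, where $f>0$ and $1-f^4=\omega^2/20$. Then
$$R=\begin{pmatrix}20\omega^{-2}\Delta&\Delta'\\ \Delta'&\Delta\end{pmatrix}.$$
Its quadratic form at $(x,y)$ is at least $20\omega^{-1}|x|^2-6|x||y|+\omega|y|^2$, so $R\ge\frac\omega2I$.

Thus (b) holds, and $\kappa$ can be taken to be a fixed power of $m$. The conclusion follows from Lemmas 3.1 and 2.4. □

We come to the main result.

**Theorem 4.4.** *Each of the following problems is co-NP-hard, on $S^n$ and on $H^n$. This remains so for real rational $A$ whose numerators and denominators are bounded by a fixed polynomial in $n$.*

*(i) Given $A$ with $\nu(A)<1$, decide whether $S_A$ has the GUS-property.*

*(ii) Given $A$ with $\nu(A)<1$, decide whether $S_A$ has the $P_2$-property.*

*(iii) Given $A$ such that $S_A$ is singular and has the $P_\#$-property, decide whether $S_A$ has the w-uniqueness property.*

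*Proof.* Given $(\mathcal G,k)$, form $A=\operatorname{diag}(dI_k,B)$, of order $n=2m+k$, with $B$ as in (7). For (i) and (ii), take $d=1-m^{-c}$, so that $\nu(A)<1$.

For (iii), take $d=1$. Then $S_A$ vanishes on the matrices supported on the leading $k\times k$ block. It maps the orthogonal complement of this space bijectively onto itself, since $\rho(B)<1$. So $S_A$ is singular, and it has the $P_\#$-property by Theorem 2.1(b).

In both cases, $A$ is computed in polynomial time and its entries have the stated size. If $\mathcal G$ has no clique of size $k$, then $S_A$ has the property in question, by Lemmas 4.2 and 3.6. If $\mathcal G$ has such a clique, then w-uniqueness fails by Lemma 4.3, and the GUS and $P_2$-properties fail with it. □

**Remark 4.5.** By Lemma 2.3, it is also co-NP-hard to decide whether all the sets $SOL(S_A,Q)$ are convex. We do not claim that any of these problems belongs to co-NP.

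We close with the best sufficient condition in terms of $\nu(A)$. The matrix $N_r$ of Example 3.4, and any direct sum of copies of it, has numerical radius $r/2$.

Part (a) below is an easy consequence of known inequalities, and the substance of the theorem is (b). The four-term expression (13) in its proof is, up to a constant and a sign, the Bell expression of Zohren and Gill [15]. The fact that it approaches its algebraic maximum is due to Zohren, Reska, Gill and Westra [16]. We include a proof of the real version that we need.

**Theorem 4.6.** *On $S^n$ and on $H^n$, the following hold.*

*(a) If $\nu(A)\le1/\sqrt2$, then $S_A$ has the GUS-property.*

*(b) For every $r>\sqrt2$, there is a direct sum $A$ of finitely many copies of $N_r$ such that $S_A$ does not have the GUS-property.*

*Proof.* (a) We have $\nu(X\otimes Y)\le\|X\|\nu(Y)$. Indeed, this is clear for unitary $X$ by diagonalization, and every complex contraction is a convex combination of unitaries. So $\nu(\bar A\otimes A)\le2\nu(A)^2\le1$, and $S_A$ is monotone by Lemma 2.5. Since $\rho(A)<1$, Lemma 2.3 and Theorem 2.1(a) apply.

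(b) We may take $\mathbb F=\mathbb R$. The matrix $A_0=\frac r2\left(\begin{smallmatrix}I_p&I_p\\ -I_p&-I_p\end{smallmatrix}\right)$ is orthogonally similar to a direct sum of $p$ copies of $N_r$. We use $A=\operatorname{diag}(A_0,A_0)$ for a suitable $p$.

*Step 1: a matrix equation.* It suffices to find $E>0$, $F>0$ and a real matrix $Y\neq0$ with
$$Y+EYF=A_0YA_0^T. \tag{12}$$
Indeed, put $H=\left(\begin{smallmatrix}0&Y\\ Y^T&0\end{smallmatrix}\right)$ and $D=\operatorname{diag}(E,F)$. Then $S_A(H)=-DHD\ne0$. For $X=D^{1/2}HD^{1/2}$, the pair $(X,-X)=(X_+-X_-,\,X_--X_+)$ is split. By (2), so is $(H,-DHD)$.

*Step 2: an eigenvalue problem.* Take $E=\operatorname{diag}(E_0,E_1)$ and $F=\operatorname{diag}(F_0,F_1)$, with blocks of order $p$. For $x,y\in\{0,1\}$, let $\Omega_{xy}$ be the inverse of the map $Z\mapsto Z+E_xZF_y$ on $\mathbb R^{p\times p}$. The operator
$$\Omega=\sum_{x,y}(-1)^{x+y}\Omega_{xy}$$
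is self-adjoint. Suppose that $\Omega(Z)=(4/r^2)Z$ with $Z\ne0$, and let $Y$ have the blocks $(-1)^{x+y}\Omega_{xy}(Z)$. Then both sides of (12) have the blocks $(-1)^{x+y}Z$.

If $E$ is replaced by $sE$, then $\Omega$ depends continuously on $s$ and tends to $0$ as $s\to\infty$. It is therefore enough to make the largest eigenvalue of $\Omega$ exceed $4/r^2$. As $4/r^2<2$, it suffices to exhibit Rayleigh quotients arbitrarily close to $2$.

Let $U$ be orthogonal and $h>1$. Choose
$$E_0=\operatorname{diag}(h^{-2i-1})_{i=1}^p,\qquad F_0=\operatorname{diag}(h^{2j})_{j=1}^p,\qquad E_1=U^TE_0U,\qquad F_1=UF_0U^T .$$
As $h\to\infty$, the map $\Omega_{00}$ tends to the orthogonal projection $\Pi$ onto the lower triangular matrices. Also, $\Omega_{xy}(Z)=U^{-x}\Omega_{00}(U^xZU^y)U^{-y}$. Hence
$$\langle Z,\Omega(Z)\rangle\longrightarrow|\Pi(Z)|^2+|\Pi(UZU)|^2-|\Pi(UZ)|^2-|\Pi(ZU)|^2 . \tag{13}$$

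*Step 3: the choice of $U$ and $Z$.* Let $T$ be the cyclic shift $e_j\mapsto e_{j+1}$ of order $p$. For a continuous function $g$ on the unit circle, let $g_+$ be the part of its Fourier series with nonnegative frequencies, and let $\|g\|_2$ be its normalized $L^2$ norm. As $p\to\infty$,
$$p^{-1}|g(T)|^2\to\|g\|_2^2,\qquad p^{-1}|\Pi(g(T))|^2\to\|g_+\|_2^2 .$$
For trigonometric polynomials, this follows by counting entries. The general case follows by uniform approximation, since $p^{-1/2}|g(T)|\le\max|g|$.

For $0<a<1/2$ and $0<b<1$, put
$$f(\zeta)=\Big(\frac{1+b\zeta}{1-b\zeta}\Big)^a,\qquad Z=f(T),\qquad U=(\bar f/f)(T).$$
Both matrices are real, and $U$ is orthogonal. We have $UZ=ZU=\bar f(T)$ and $UZU=(\bar f^2/f)(T)$. Moreover, $f_+=f$ and $(\bar f)_+=1$. So, as $p\to\infty$, the right side of (13), divided by $|Z|^2$, tends to
$$1+\frac{\|(\bar f^2/f)_+\|_2^2-2}{\|f\|_2^2}. \tag{14}$$

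Let $b\uparrow1$. Since $a<1/2$, the function $f$ converges in $L^2$ to $f_1=((1+\zeta)/(1-\zeta))^a$. Also $\bar f^2/f\to\bar f_1^2/f_1$ in $L^2$, because the map $\xi\mapsto\bar\xi^2/\xi$ is Lipschitz. The argument of $f_1$ is $\pm a\pi/2$ almost everywhere on the circle, so
$$|\bar f_1^2/f_1+f_1|=2\cos(\pi a)\,|f_1| .$$
Hence $\|(\bar f_1^2/f_1)_+\|_2\ge(1-2\cos\pi a)\|f_1\|_2$. As $a\uparrow1/2$, we have $\cos\pi a\to0$, and $\|f_1\|_2\to\infty$ by Fatou's lemma. Thus (14) comes arbitrarily close to $2$. Choosing $a$, $b$, $p$ and $h$ in this order completes the proof. □

**Remark 4.7.** For $m=2$ and $k=0$, the matrix $B_0$ in Theorem 3.7 is $N_{\sqrt2}$. So $S_{N_r}$ has the GUS-property for $r$ slightly larger than $\sqrt2$. By Theorem 4.6(b), the GUS-property of $S_A$ can therefore be lost when $A$ is replaced by a direct sum of copies of itself.

## REFERENCES

[1] Cottle, R.W., Pang, J.-S., and Stone, R.E., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

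[2] Coxson, G.E., "The P-matrix problem is co-NP-complete", *Mathematical Programming*, 64 (1994) 173-178.

[3] Gowda, M.S., and Parthasarathy, T., "Complementarity forms of theorems of Lyapunov and Stein, and related results", *Linear Algebra and its Applications*, 320 (2000) 131-144.

[4] Gowda, M.S., and Song, Y., "On semidefinite linear complementarity problems", *Mathematical Programming*, 88 (2000) 575-587. Errata: 91 (2001) 199-200.

[5] Gowda, M.S., Song, Y., and Ravindran, G., "On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems", *Linear Algebra and its Applications*, 370 (2003) 355-368.

[6] Gowda, M.S., and Sznajder, R., "Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras", *Mathematics of Operations Research*, 31 (2006) 109-123.

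[7] Gowda, M.S., and Tao, J., "Z-transformations on proper and symmetric cones", *Mathematical Programming*, 117 (2009) 195-221.

[8] Jeyaraman, I., Bisht, K., and Sivakumar, K.C., "Extensions of P-property, $R_0$-property and semidefinite linear complementarity problems", *Yugoslav Journal of Operations Research*, 27 (2) (2017) 135-151.

[9] Karp, R.M., "Reducibility among combinatorial problems", in: *Complexity of Computer Computations*, Plenum Press, New York, 1972, 85-103.

[10] Magdon-Ismail, M., "NP-hardness and inapproximability of sparse PCA", *Information Processing Letters*, 126 (2017) 35-38.

[11] Song, Y.J., and Shin, S.H., "On Stein transformation in semidefinite linear complementarity problems", *Journal of Applied Mathematics and Informatics*, 32 (2014) 285-295.

[12] Tao, J., "Some w-P properties for linear transformations on Euclidean Jordan algebras", *Pacific Journal of Optimization*, 5 (2009) 525-547.

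[13] Tao, J., "w-P and w-uniqueness properties revisited", *Pacific Journal of Optimization*, 7 (2011) 611-627.

[14] Yang, W.H., and Yuan, X., "The GUS-property of second-order cone linear complementarity problems", *Mathematical Programming*, 141 (2013) 295-317.

[15] Zohren, S., and Gill, R.D., "Maximal violation of the Collins-Gisin-Linden-Massar-Popescu inequality for infinite dimensional states", *Physical Review Letters*, 100 (2008) 120406.

[16] Zohren, S., Reska, P., Gill, R.D., and Westra, W., "A tight Tsirelson inequality for infinitely many outcomes", *Europhysics Letters*, 90 (2010) 10002; arXiv:1003.0616.
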